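# Expressive Bayesian models of large, bounded-dependence languages share an output geometry even when they are inaccurate

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models with different architectures have similar Fisher–Rao output geometries, although existing accuracy-based bounds are too weak to explain this. We prove that disagreement can vanish while error stays large. Documents have fixed length, and the vocabulary has a fixed head and a tail of $V$ rare tokens. The language is arbitrary, except that no document is more than a constant factor likelier than under independent tokens with a flat tail.

On $n\ge V$ documents, one explicit learner comes within $O((n/(V\log V))^{1/5})$ nats, averaged over training, of every learner that treats tail tokens symmetrically. This includes learners designed with full knowledge of the language. The scale $V\log V$ is sharp for two-token documents.

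When $n/V$ is bounded and $V$ is large, every sufficiently wide architecture that can emulate finite tables of token classes approaches the same optimum under exact Bayesian training. Such models, trained on one corpus, agree on average in predictions, relational geometry and acquisition times. Their common geometry need not be that of the language. We do not show that gradient descent attains this optimum.

---

Picozzi [1] compared transformer, state-space and recurrent language models through the Fisher–Rao distances between their next-token distributions, and found a mean rank agreement of 0.88. This gives the convergence hypothesis of Huh et al. [2] a form that is independent of activation coordinates. The accompanying theorems pass through the true language: two models close to it must be close to each other. As [1] reports, its worst-case bounds on agreement are vacuous at the measured errors. It is therefore open why models should agree while they are still wrong, and what they agree on.

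Identifiability results take closeness of outputs as a hypothesis [3], and solvable theories treat particular synthetic grammars [4]. The closest work on inaccurate models is that of Eaton et al. [5]. They bound the disagreement of two near-optimal networks from one family by the loss saved on doubling the network size. That bound is small where the learning curve is flat. It does not address different architectures whose error comes from a shortage of data.

A second line of work compares a learner with an oracle that knows the problem up to a relabelling [6,7]. For single tokens, Orlitsky and Suresh [8] and Valiant and Valiant [9] showed that one estimator competes with this oracle on every distribution. Falahatgar et al. [10] studied competitive guarantees for $n$-gram smoothing. With several tokens per document the oracle is much stronger, because it knows an entire table of interactions and can match the corpus against it.

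Here we show that, for languages with bounded dependence, this knowledge is asymptotically worthless until each tail token has been seen about $\log V$ times. To our knowledge, this is the first guarantee against the relabelling oracle for arbitrary bounded tables of interactions. When each tail token is seen a bounded number of times, it forces all sufficiently expressive Bayesian architectures onto one predictor, with no assumption of low rank, small error or a flat learning curve.

## Results

### Token symmetry singles out one reference predictor

The vocabulary consists of $F$ head tokens and $V$ tail tokens. A language $P$ is a law on documents of $k$ tokens. It has *bounded dependence* if

$$P(x_1,\dots,x_k)\le B\,\mu(x_1)\cdots\mu(x_k)\tag{1}$$

for some positive token law $\mu$ that is constant on the tail. Probabilities under $P$ may vanish, and its table of about $V^k$ entries may have full rank. Every language below satisfies (1), with $k$ and $B\ge2$ fixed.

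Call a learner *symmetric* if renaming the tail tokens in its corpus only renames them in its output. Networks with independent, identically initialised tail embeddings are symmetric under any optimiser that treats those embeddings alike.

Now imagine an observer who knows $P$ exactly but sees the corpus after an unknown, uniformly random renaming of the tail. Let $o_t$ be this observer's prediction after $t$ documents. Every symmetric learner $A$ satisfies

$$\mathbb E\,\mathrm{KL}(P\Vert A_t)=\mathbb E\,\mathrm{KL}(P\Vert o_t)+\mathbb E\,\mathrm{KL}(o_t\Vert A_t).\tag{2}$$

The first term is common to all symmetric learners, so only the second can produce disagreement. Write $D_n(A)$ for its average over $0\le t<n$. The mean squared difference between the Fisher–Rao distance matrices of two symmetric learners trained on one corpus is at most $32\{D_n(A)+D_n(A')\}$ (Supplementary Note 1).

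Identity (2) is classical. The difficulty is that $o_t$ is built from the unknown language, so it is not evident that any one learner can make $D_n$ small.

### One learner attains the reference on every bounded-dependence language

There is an explicit learner, which uses no knowledge of $P$, $\mu$ or $B$, such that

$$D_n\le C\left(\frac{n}{V\log V}\right)^{1/5}\tag{3}$$

whenever $n\ge V$ and $F\le V^{1/(3k)}$. The constant depends only on $k$ and $B$. The learner is a Bayesian mixture of class-based models, in the spirit of Brown et al. [11].

The reason is a structure theorem. Up to $\varepsilon$ nats per document, a randomly renamed corpus from any language satisfying (1) is a mixture of corpora from languages with only $\exp(C\varepsilon^{-5}n/V)$ classes of tail tokens. The number of classes depends on the observations per token, and not otherwise on the vocabulary size. The reference predictor itself is approximately of this form, with singleton head tokens and interchangeable tail clusters (Supplementary Note 2).

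### Expressive architectures converge on the same predictor

Call a family of architectures *universal* if its wide members give positive prior probability to emulating any finite table of token classes, including the class proportions (Methods). Transformer, recurrent and state-space bodies give such families when combined with a learned embedding distribution or a shared token encoder.

Fix $F$, $c\ge1$ and $\varepsilon>0$. Under exact Bayesian training, every sufficiently wide member of a universal family satisfies

$$\limsup_{V\to\infty}\ \sup_{V\le n\le cV}\ \sup_P\ D_n\le\varepsilon.\tag{4}$$

The width is chosen before the vocabulary and the language. Two such architectures trained on one corpus therefore have nearly the same predictions, output geometry and acquisition times, on average over training and contexts (Supplementary Notes 1 and 3).

### The shared geometry need not be the geometry of the language

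Consider a language of two-token documents with two topics and a random table inside each topic. For a large constant $n/V$ and large $V$, every learner covered by (3) or (4) recovers the topics and averages out the table. It treats contexts within a topic as nearly identical, although their true Bhattacharyya affinity is typically close to $1/2$. The models share a non-trivial geometry, and that geometry is wrong.

The same languages show that (3) has the correct scale. For $4V\log V\le n\le V^2/8$, every symmetric learner has $D_n>1/4$ on one of them (Supplementary Note 4).

A weaker conclusion survives at every $n\ge V$. Take two universal families of bounded architectures (Methods). For large $V$, their predictions and geometries agree at most of the widths in a finite list, with exceptions that depend on the language and on $n$. This combines (4) with the anchoring method of [5] (Supplementary Note 5).

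## Discussion

In this setting, what models share is the best prediction available from the corpus when token names carry no prior meaning. The architecture has a vanishing effect on that prediction, including on its errors. Agreement between architectures is therefore not evidence that they have recovered the geometry of the language. The theorem also gives a setting in which acquisition times are independent of the architecture, complementing the observation in [1] that evidence depth alone cannot order them across arbitrary learners.

The regime of (3) and (4) describes many entities, each seen a limited number of times. It does not describe frequent subword tokens in current pretraining, so the theorems do not by themselves account for the measured value 0.88. The models share a corpus and a tokenizer, and their predictions are exact posterior averages. Equation (2) applies to gradient-trained networks, but we give no bound on their $D_n$ and make no claim of computational efficiency.

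Our examples of universal families exclude read-out rows drawn from a fixed Gaussian and used linearly. The required widths can be very large, and the exponent $1/5$ is not claimed to be optimal.

## Methods

**Languages and classes.** The vocabulary is $\Omega=\mathcal H\sqcup[V]$, with $|\mathcal H|=F$ and $V\ge2$. Let $\mathcal L$ be the set of languages satisfying (1), and put $b=\log B$. Logarithms are natural, and $C$ denotes constants depending only on $k$ and $B$.

A partition $\tau$ divides the tail into classes and leaves head tokens as singletons. A *$q$-class language* assigns probabilities that depend only on the classes of the tokens, for some partition with at most $q$ tail classes. Averaging $P$ uniformly over each product of classes gives the class language $P_\tau$. It belongs to $\mathcal L$, and it minimises $\mathrm{KL}(P\Vert\eta)$ among class languages $\eta$ for $\tau$.

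**Relabelling.** A permutation $\sigma$ of $[V]$ fixes the head and acts on documents coordinatewise. Put $P^\sigma(x)=P(\sigma x)$. In the *relabelled experiment*, $\sigma$ is uniform and $X_1,X_2,\dots$ are independent draws from $P^\sigma$. Define

$$\overline P_n=\mathbb E_\sigma(P^\sigma)^{\otimes n},\qquad o_t=\mathbb E[P^\sigma\mid X_1,\dots,X_t].$$

The same bar notation is used for other languages.

**Learners.** A learner maps $t$ documents and an independent seed to a law $A_t$ on documents. Its next-token laws are the conditionals $A_t(\cdot\mid u)$. For a randomised learner, symmetry is required in distribution. On a corpus drawn independently from $P$, put

$$R_n(A)=\frac1n\sum_{t<n}\mathbb E\,\mathrm{KL}(P\Vert A_t),\qquad D_n(A)=\frac1n\sum_{t<n}\mathbb E\,\mathrm{KL}(o_t\Vert A_t).$$

**Agreement.** Write $\mathrm{BC}(p,p')=\sum_a\sqrt{p_ap'_a}$ for the affinity and $d=2\arccos\mathrm{BC}$ for the Fisher–Rao distance. Jensen's inequality and $-\log\cos x\ge x^2/2$ give

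$$d(p,p')^2\le-8\log\mathrm{BC}(p,p')\le4\,\mathrm{KL}(p\Vert p').\tag{5}$$

Let $u_j$ be the length-$j$ prefix of a fresh document from $P$. For two learners on the same corpus, define

$$\Delta_n(A,A')=\frac1n\sum_{t<n}\sum_{j=0}^{k-1}\mathbb E\,d\big(A_t(\cdot\mid u_j),A'_t(\cdot\mid u_j)\big)^2.$$

The relational geometry of $A_t$ is $d_{A_t}(u,v)=d(A_t(\cdot\mid u),A_t(\cdot\mid v))$.

For acquisition, fix $j$ and draw two answers $a,a'$ independently from $P(\cdot\mid u_j)$. Their margin is $\alpha_t^A=\log A_t(a\mid u_j)-\log A_t(a'\mid u_j)$. Put $T^A(z)=\#\{t<n:\alpha_t^A<z\}$. This is the acquisition time at threshold $z$ when the margin crosses $z$ once, from below.

**Architectures.** An architecture specifies three objects, none depending on $V$:

- a prior on shared parameters $\theta$;
- an embedding law $\gamma_\theta$ on a space $\mathcal E$;
- measurable real logits $\ell_\theta$ on sequences of length $1,\dots,k$ from $\mathcal H\sqcup\mathcal E$.

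Tail embeddings $e_a$ are independent draws from $\gamma_\theta$, and $e_a=a$ for head tokens. The network predicts

$$p(a\mid x_1,\dots,x_j)\propto\omega(a)\exp\ell_\theta(e_{x_1},\dots,e_{x_j},e_a),$$

where $\omega=1$ on the head and $\omega=1/V$ on the tail. Exact Bayesian training outputs the posterior mean of the document law $p$. Its corpus law is $Q_n=\mathbb E\,p^{\otimes n}$, with the expectation taken under the prior.

Let $\lambda$ be a probability vector on $[q]$, and let $S$ be a real table on sequences of length $1,\dots,k$ from $\mathcal H\sqcup[q]$. Put $E_a=\{a\}$ for head tokens. We say that $\theta$ *realises $(\lambda,S)$ within $\delta$* if there are disjoint measurable sets $E_1,\dots,E_q\subset\mathcal E$ with $\gamma_\theta(E_c)\ge e^{-\delta}\lambda_c$ and

$$|\ell_\theta(z_1,\dots,z_j)-S(c_1,\dots,c_j)|\le\delta\quad\text{whenever }z_i\in E_{c_i}\text{ for all }i.$$

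A family indexed by width is *universal* if, for every $q,\lambda,S$ and $\delta>0$, every sufficiently wide member realises $(\lambda,S)$ within $\delta$ with positive prior probability. An architecture is *bounded* if its parameter and embedding spaces are compact metric spaces and its logits are jointly continuous.

## Supplementary Information

**Organisation.** Note 1 reduces agreement to $D_n$. Note 2 proves the structure theorem and (3), and Note 3 proves (4). Note 4 establishes sharpness, and Note 5 treats larger corpora.

### Supplementary Note 1. The reference predictor

**Proposition 1 (agreement through the reference).** Let $P\in\mathcal L$, and let $A,A'$ be symmetric learners trained on the same corpus.

*Risk.* Equation (2) holds. In particular, $R_n(A)=R_n(o)+D_n(A)$.

*Geometry.* We have $\Delta_n(A,A')\le8\{D_n(A)+D_n(A')\}$. For independent prefixes $u_j,v_j$,

$$\frac1n\sum_{t<n}\sum_{j<k}\mathbb E\{d_{A_t}(u_j,v_j)-d_{A'_t}(u_j,v_j)\}^2\le4\Delta_n(A,A').$$

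*Acquisition.* If $D_n(A),D_n(A')\le\varepsilon\le1$, then

$$\frac1n\,\mathbb E\int_{\mathbb R}|T^A(z)-T^{A'}(z)|\,dz\le10\sqrt\varepsilon.$$

*Proof.* The rule $o$ is symmetric and is the same for every relabelling of $P$. Any function of $(P,o_t,A_t)$ that is invariant under simultaneous relabelling therefore has the same expectation in the relabelled experiment. There, the conditional mean of $P^\sigma$ given the corpus and the seed is $o_t$. Splitting $\log(P^\sigma/A_t)$ into $\log(P^\sigma/o_t)+\log(o_t/A_t)$ proves (2).

The same argument replaces the context weights $P(u)$ by $o_t(u)$. The chain rule then gives

$$\sum_{j<k}\mathbb E\,\mathrm{KL}\big(o_t(\cdot\mid u_j)\Vert A_t(\cdot\mid u_j)\big)=\mathbb E\,\mathrm{KL}(o_t\Vert A_t).$$

Inequality (5) and the triangle inequality through $o_t$ bound $\Delta_n$. The difference between two relational distances is at most the sum of the distances between the two learners at $u_j$ and at $v_j$. Squaring proves the geometry clause.

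For any laws $p,p'$, the negative part of $\log(p/p')$ has $p$-mean at most $\mathrm{TV}(p,p')$. Pinsker's inequality therefore gives

$$\mathbb E_p|\log(p/p')|\le\mathrm{KL}(p\Vert p')+\sqrt{2\,\mathrm{KL}(p\Vert p')}.$$

Replace $P$ by $o_t$ once more, now for the pair $(u_j,a)$ and separately for $(u_j,a')$. By Jensen's inequality, the time average of $\mathbb E|\alpha_t^A-\alpha_t^o|$ is at most $2(\varepsilon+\sqrt{2\varepsilon})\le5\sqrt\varepsilon$. The same holds for $A'$. Finally, $\int|T^A-T^{A'}|\,dz\le\sum_t|\alpha_t^A-\alpha_t^{A'}|$. ∎

For a Bayesian learner with a relabelling-invariant prior, the chain rule also gives

$$nD_n=\mathrm{KL}(\overline P_n\Vert Q_n),\qquad nR_n=\mathrm{KL}(P^{\otimes n}\Vert Q_n).\tag{6}$$

Bounding cumulative risk by a lower bound on $Q_n$ is a standard method; see Barron [12].

### Supplementary Note 2. Class approximation of relabelled corpora

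**Proof map.** A corpus reveals only $O(n/V)$ nats about the identity of a typical tail token. Lemma 2 shows that any average of relabellings carrying so little information is close to a class language. Theorem 3 applies it after a larger, imagined corpus, at a time when further documents teach the observer little.

The tools are pinning [13,14], rejection sampling with a shared codebook [15], Maurey's sampling argument [16] and the entropy-increment approach to finite de Finetti theorems [17]. The conclusion is related in spirit to exchangeable-array representations [18], weak regularity [19] and comparisons of sparse random graph models [20].

**Lemma 2 (compression of relabellings).** Let $P\in\mathcal L$. Let $\nu$ be a law on tail permutations with $\mathrm{KL}(\nu\Vert\mathrm{uniform})=sV$, and put $o=\mathbb E_{\sigma\sim\nu}P^\sigma$. For all integers $M\ge2$ and $m\ge1$, some partition $\tau$ with at most $M^{km}$ tail classes satisfies

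$$\|o-o_\tau\|_1\le B\left(\frac{2k\log V}{\sqrt V}+\frac{4k(s+4)}{\log M}+\frac1{\sqrt m}\right).$$

*Proof.* Write $r=P/\mu^{\otimes k}$, so $0\le r\le B$. The density of $o$ is $r_o(x)=\mathbb E\,r(\sigma x)$.

*Step 1: make the images of $k$ tokens nearly independent.* Draw $Z_1,Z_2,\dots$ independently from $\mu$, independently of $\sigma\sim\nu$. Put

$$W_j=(Z_i,\sigma(Z_i))_{i\le j},\qquad h_j=H\big(\sigma(Z_{j+1})\mid Z_{j+1},W_j\big).$$

The pairs are exchangeable and conditioning reduces entropy, so $h_j$ is non-increasing. It lies in $[0,\log V]$. With $J=\lceil V/(k\log V)\rceil$, some $j\in\{0,k,\dots,(J-1)k\}$ therefore satisfies

$$j\log V\le V,\qquad h_j-h_{j+k}\le k(\log V)^2/V.$$

Fix this $j$. Write $W=W_j$, and let $K_a$ be the conditional law of $\sigma(a)$ given $W$. For an independent $x\sim\mu^{\otimes k}$, the chain rule gives

$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\sigma x\mid W,x)\,\Big\Vert\bigotimes_iK_{x_i}\Big)=kh_j-\sum_{i=0}^{k-1}h_{j+i}\le\frac{k^2(\log V)^2}{V}.$$

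By Pinsker's inequality, the mean total variation between these laws is at most $k\log V/\sqrt V$.

The conditioning has cost little information. Since $I(\sigma;W)\le j\log V\le V$ and $\log V!\ge V\log V-V$,

$$\sum_{a\in[V]}H(\sigma(a)\mid W)\ge H(\sigma\mid W)\ge V\log V-(s+2)V.$$

Hence $\kappa_a=\mathrm{KL}(K_a\Vert\text{uniform on }[V])$ satisfies $V^{-1}\sum_{a\in[V]}\mathbb E\kappa_a\le s+2$.

*Step 2: simulate all the laws $K_a$ with one short list.* Condition on $W$. Put $\Lambda=\sqrt M$ and $f_a=VK_a$. Draw $U_1,\dots,U_M$ independently and uniformly from the tail. Each tail token $a$ scans this list and accepts $U_i$ with probability $\min(f_a(U_i),\Lambda)/\Lambda$. Let $g(a)$ be the first accepted entry, or $U_1$ if there is none. Let $g$ fix the head. The map $g$ takes at most $M$ values on the tail.

Each trial succeeds with probability at most $1/\Lambda$. For every tail token $y$,

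$$\Pr\{g(a)=y\}\ge\sum_{i=1}^M(1-1/\Lambda)^{i-1}\frac{\min(f_a(y),\Lambda)}{V\Lambda}\ge(1-e^{-\Lambda})\frac{\min(f_a(y),\Lambda)}V.$$

The last expression is also at most $K_a(y)$. Moreover, $\mathbb E_{K_a}(\log f_a)_+\le\kappa_a+1$, because $-f\log f\le1$. Markov's inequality now gives

$$\mathrm{TV}(\mathrm{Law}(g(a)),K_a)\le e^{-\Lambda}+K_a\{f_a>\Lambda\}\le\frac{2(\kappa_a+2)}{\log M}.$$

*Step 3: sample.* Draw $W$, then draw $k$ conditionally independent maps $g_1,\dots,g_k$ as in Step 2. Define

$$G(x)=r\big(g_1(x_1),\dots,g_k(x_k)\big)\in[0,B].$$

With norms in $L^1(\mu^{\otimes k})$, Steps 1 and 2 give

$$\|r_o-\mathbb EG\|\le B\left(\frac{k\log V}{\sqrt V}+\frac{2k(s+4)}{\log M}\right).$$

The average $\widehat G$ of $m$ independent copies of $G$ has pointwise variance at most $B^2/(4m)$. Some realisation therefore satisfies $\|\widehat G-\mathbb EG\|\le B/(2\sqrt m)$.

Group the tail tokens by their values under the $km$ maps of this realisation. This defines $\tau$, with at most $M^{km}$ classes, and $\widehat G$ depends only on classes. Class averaging fixes $\widehat G$ and contracts $L^1$. Thus $\|o-o_\tau\|_1\le2\|r_o-\widehat G\|$, which proves the claim. ∎

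We also need to convert this bound to relative entropy. For $o\in\mathcal L$ and $0<\varepsilon\le1$,

$$\mathrm{KL}(o\Vert o_\tau)\le B\varepsilon+\|o-o_\tau\|_1\log(1/\varepsilon).\tag{7}$$

To prove (7), let $\psi(y)=-y\log y$, and let $r_\tau$ be the density of $o_\tau$. The left side equals $B\,\mathbb E_{\mu^{\otimes k}}\{\psi(r_\tau/B)-\psi(r_o/B)\}$. On $[0,1]$, the function $\psi$ is subadditive and $\psi'\ge-1$. For $|y-y'|=z$, it follows that

$$|\psi(y)-\psi(y')|\le z\log(e/z)\le\varepsilon+z\log(1/\varepsilon).$$

Averaging gives (7).

**Theorem 3 (class approximation).** Let $P\in\mathcal L$, $n\ge V$ and $q\ge2$. Put $\varepsilon=\{n/(V\log q)\}^{1/5}$.

*Predictor.* For every $t\le n$, we have $\mathbb E\min_\tau\mathrm{KL}(o_t\Vert(o_t)_\tau)\le C\varepsilon$, where the minimum is over partitions with at most $q$ tail classes.

*Corpus.* There is a random $q$-class language $\eta\in\mathcal L$ such that

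$$\mathrm{KL}\big(\overline P_n\,\Vert\,\mathbb E_\eta\,\overline\eta_n\big)\le C\varepsilon n.$$

*Proof.* If $q\ge V$, use singleton classes and $\eta=P$. Using one class and $\eta=\mu^{\otimes k}$ gives the bounds $b$ and $bn$. We may therefore assume that $q<V$ and that $\varepsilon$ is below a small constant depending on $k$.

Work in the relabelled experiment, and put

$$\rho_t=I(\sigma;X_{t+1}\mid X_{1:t})=H(X_{t+1}\mid X_{1:t})-H(P).$$

By exchangeability this sequence is non-increasing. Also $0\le\rho_t\le\rho_0\le\mathrm{KL}(P\Vert\mu^{\otimes k})\le b$.

Fix any $N\le n/\varepsilon$ and write $Y=X_{1:N}$. Apply Lemma 2 to the posterior of $\sigma$ given $Y$. Its parameter $s$ satisfies

$$\mathbb Es=\frac{I(\sigma;Y)}V\le\frac{bn}{\varepsilon V}.$$

Choose $m=\lceil\varepsilon^{-8/3}\rceil$ and $M=\lfloor q^{1/(km)}\rfloor$. Since $\log q=\varepsilon^{-5}n/V$, for small $\varepsilon$ we have $M\ge2$ and

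$$\log M\ge\frac{\log q}{2km}\ge\frac{\varepsilon^{-7/3}n}{4kV}.$$

The last two terms in Lemma 2 therefore have mean at most $C\varepsilon^{4/3}$. So does the first, because $\varepsilon^5\ge1/\log V$. Let $\eta_Y$ be the resulting class average of $o_N$. By (7),

$$\mathbb E\,\mathrm{KL}(o_N\Vert\eta_Y)\le B\varepsilon+C\varepsilon^{4/3}\log(1/\varepsilon)\le C\varepsilon.\tag{8}$$

This proves the predictor clause, since its left side is unchanged by relabelling.

For the corpus clause, telescoping gives some $N\in\{0,n,\dots,(\lceil1/\varepsilon\rceil-1)n\}$ with $\rho_N-\rho_{N+n}\le b\varepsilon$. Let $X$ be the $n$ documents that follow $Y$. Each has conditional law $o_N$ given $Y$. Expanding $H(X\mid Y)$ by the chain rule and using (8),

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Y)\Vert\eta_Y^{\otimes n}\big)=\sum_{t<n}(\rho_N-\rho_{N+t})+n\,\mathbb E\,\mathrm{KL}(o_N\Vert\eta_Y)\le C\varepsilon n.$$

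The marginal law of $X$ is $\overline P_n$. Joint convexity of relative entropy gives $\mathrm{KL}(\overline P_n\Vert\mathbb E_Y\eta_Y^{\otimes n})\le C\varepsilon n$. Averaging both arguments over relabellings fixes the first and cannot increase the divergence. The clause follows with $\eta=\eta_Y$. ∎

The corpus $Y$ appears only in this proof. No learner needs to observe it.

**Theorem 4 (one learner for all bounded-dependence languages).** Suppose $F\le V^{1/(3k)}$. There is a symmetric learner, depending only on $\Omega$ and $k$, that satisfies (3) for every $P\in\mathcal L$ and $n\ge V$.

*Proof.* Put $q=\lceil V^{1/(3k)}\rceil$ and use the posterior mean under the following prior. Choose non-negative class sizes summing to $V$ uniformly, then choose a labelling with those sizes uniformly. Finally choose a law on the non-empty products of classes uniformly from the simplex, and spread its mass uniformly within each product.

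There are at most $(V+1)^q$ size vectors and $L\le(F+q)^k$ products. The uniform mixture gives a sequence of products with counts $n_1,\dots,n_L$ the probability

$$\binom{n+L-1}{L-1}^{-1}\binom{n}{n_1,\dots,n_L}^{-1}.$$

This is at least $(n+1)^{-L}$ times its probability under independent draws from any fixed law. Every $q$-class language $\eta$ therefore satisfies

$$Q_n\ge(V+1)^{-q}(n+1)^{-(F+q)^k}\,\overline\eta_n.$$

Average over the language $\eta$ of Theorem 3 and use (6):

$$D_n\le C\left(\frac n{V\log q}\right)^{1/5}+\frac{q\log(V+1)+(F+q)^k\log(n+1)}n.$$

Here $\log q\ge(\log V)/(3k)$ and $(F+q)^k\le3^kV^{1/3}$. The second term is at most $CV^{-1/2}$, which is absorbed in (3). ∎

### Supplementary Note 3. Independence of the architecture

**Lemma 5 (emulation).** Fix $F$, $q$, $\delta>0$ and a universal family. Every sufficiently wide member has a threshold $V_0$ such that $Q_n\ge e^{-\delta n}\,\overline\eta_n$ for all $n\ge V\ge V_0$ and all $q$-class languages $\eta\in\mathcal L$.

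*Proof.* Fix $0<\beta<1/2$. Put $\bar\omega=\omega/(F+1)$ and $\eta'=(1-\beta)\eta+\beta\bar\omega^{\otimes k}$. Since $\mu\le\omega$, the density of $\eta'$ relative to $\omega^{\otimes k}$ lies between $\beta(F+1)^{-k}$ and $B$.

The numbers $\log\{\eta'(a\mid u)/\omega(a)\}$ therefore form a class table $S$ that is bounded independently of $V$ and $\eta$. Set entries involving empty classes to zero. Let $\lambda$ be the vector of class proportions.

By compactness, there is a finite list of pairs $(\lambda',S')$ such that every such $(\lambda,S)$ has an entry with $\lambda'\ge e^{-\beta}\lambda$ and $\|S'-S\|_\infty\le\beta$. A sufficiently wide member realises each listed pair within $\beta$. It thus realises $(\lambda,S)$ within $2\beta$ with prior probability at least some $\kappa>0$, independent of $V$ and $\eta$.

Fix a realising $\theta$. Let $N_\lambda$ be the number of labellings of the tail with proportions $\lambda$. For each labelling, consider the event that every embedding lies in the set assigned to its label. These events are disjoint, and each has probability at least

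$$e^{-2\beta V}\prod_c\lambda_c^{V\lambda_c}\ge\frac{e^{-2\beta V}}{(V+1)^qN_\lambda}.$$

The last step is the type-class bound $N_\lambda\ge(V+1)^{-q}e^{VH(\lambda)}$ [21, Theorem 11.1.3].

On each event the logits are within $2\beta$ of $S$. Every next-token probability is then at least $e^{-4\beta}$ times that of the correspondingly relabelled $\eta'$. Sum over the events, and use $\eta'\ge e^{-2\beta}\eta$ and $V\le n$:

$$Q_n\ge\kappa(V+1)^{-q}e^{-(4k+4)\beta n}\,\overline\eta_n.$$

Take $(4k+4)\beta\le\delta/2$, and then take $V_0$ large. ∎

**Theorem 6 (a common predictor).** Fix $k,B,F$, $c\ge1$, $\varepsilon>0$ and a universal family. Every sufficiently wide member has a threshold $V_0$ such that its exact Bayesian learner satisfies $D_n\le\varepsilon$ for all $V\ge V_0$, $V\le n\le cV$ and $P\in\mathcal L$.

Two such learners trained on the same corpus, possibly from different families, satisfy $\Delta_n\le16\varepsilon$ and the other bounds of Proposition 1.

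*Proof.* Choose $q$ with $C(c/\log q)^{1/5}\le\varepsilon/2$, where $C$ is the constant of Theorem 3. Apply Lemma 5 with $\delta=\varepsilon/2$, and average over the random language of Theorem 3. This gives $Q_n\ge e^{-\varepsilon n/2}\,\mathbb E_\eta\overline\eta_n$. By (6),

$$nD_n\le\mathrm{KL}(\overline P_n\Vert\mathbb E_\eta\overline\eta_n)+\varepsilon n/2\le\varepsilon n.\qquad∎$$

For examples, consider networks in which each token has a vector consisting of an input embedding and a separate read-out row. A body, continuous in its weights and inputs, maps a prefix to a state. A ReLU hidden layer and an affine map send this state to $h$, and the logit is the inner product of $h$ with the read-out row. All dimensions grow with the width. Head-token vectors are shared parameters, and the prior on shared parameters has full support.

**Proposition 7 (universal families).** Suppose that, for each finite token set, every sufficiently wide body can give distinct states to all prefixes shorter than $k$. The family is universal under either construction of the tail vectors.

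*Learned embedding law.* They are drawn from a Gaussian mixture whose weights, means and scales are shared parameters, with a number of components that grows with the width.

*Token encoder.* They are obtained by applying a shared one-hidden-layer ReLU network, of growing width, to independent scalars with a fixed atomless law.

*Proof.* Fix $(\lambda,S)$ and $\delta$. Give the $F+q$ classes distinct coordinate vectors as read-out rows, and choose inputs and body weights that separate their prefixes. A wide ReLU layer interpolates any values at finitely many distinct points, so we can arrange that $h(u)=S(u,\cdot)$. By continuity, the logits stay within $\delta$ on an open set of weights and on disjoint balls around the $q$ tail-class vectors.

In the first construction, an open set of mixture parameters puts mass at least $e^{-\delta}\lambda_c$ on ball $c$. In the second, choose disjoint compact intervals of probability at least $e^{-\delta}\lambda_c$. A piecewise-linear encoder sends each interval to the centre of its ball, and all nearby encoders send it into the ball. Full support gives positive prior probability in both cases. ∎

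With one-hot inputs, the linear recurrence $s_j=2s_{j-1}+e_{x_j}$ separates prefixes. So does a transformer that forms token–position indicators and then averages them by uniform causal attention. The encoder construction gives a bounded universal family if its scalar is uniform on $[0,1]$ and its parameters are restricted to boxes that grow sufficiently fast with the width.

### Supplementary Note 4. Shared errors and the sharp scale

Take $k=2$, $F=0$, $B=4$, and $V$ divisible by four. Split the tail into two equal topics, and group the tokens of each topic into pairs. A *cell* consists of a token $a$ and a pair in its topic, so there are $V^2/4$ cells. A table $\xi$ selects one member of the pair in every cell.

The language $P_\xi$ chooses a uniform cell and outputs $a$ followed by the selected member. Let $P_0$ be uniform on all two-token documents within a topic. Then $P_\xi\in\mathcal L$, $\mathrm{KL}(P_\xi\Vert P_0)=\log2$ and $\|P_\xi-P_0\|_1=1$.

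**Theorem 8 (limits of the reference).** Let $A$ be a symmetric learner that does not depend on $\xi$.

*Sharp scale.* If $4V\log V\le n\le V^2/8$, then $D_n(A)>1/4$ for some $\xi$.

*Shared error.* If $D_n(A)\le\varepsilon$ for every $\xi$, then for uniformly random $\xi$,

$$\frac1n\sum_{t<n}\mathbb E\|A_t-P_0\|_1\le\sqrt{2\left(\varepsilon+\frac Vn+\frac{2n}{V^2}\right)}+\frac{2n}{V^2}.$$

*Proof.* Draw $\xi$ uniformly and put $\widehat P_t=\mathbb E[P_\xi\mid X_{1:t}]$. This law agrees with $P_\xi$ on observed cells and with $P_0$ on the others. The observed fraction of cells is at most $4t/V^2$. Splitting the logarithm as in (2) gives

$$\mathbb E_\xi R_n(A)\ge\left(1-\frac{2n}{V^2}\right)\log2+\frac1n\sum_{t<n}\mathbb E\,\mathrm{KL}(\widehat P_t\Vert A_t).\tag{9}$$

For every $\xi$, the reference satisfies $nR_n(o)=I(\sigma;X_{1:n})\le V\log V$. In the stated range of $n$, it follows that $\mathbb E_\xi D_n(A)\ge\tfrac34\log2-\tfrac14>\tfrac14$.

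For the second clause, the Bayesian learner that mixes uniformly over relabellings of $P_0$ is symmetric. Its corpus law is at least $2^{-V}P_0^{\otimes n}$. By (6), its average risk on $P_\xi$ is at most $(1+V/n)\log2$. The reference does no worse, so $R_n(A)\le(1+V/n)\log2+\varepsilon$.

The last term in (9) is therefore at most $\varepsilon+V/n+2n/V^2$. Pinsker's inequality and $\|\widehat P_t-P_0\|_1\le4t/V^2$ complete the proof. ∎

### Supplementary Note 5. Agreement at larger corpus sizes

**Theorem 9 (most widths in a finite list).** Fix $k,B,F$, $\varepsilon>0$ and two universal families $A^w,A'^w$ of bounded architectures, with exact Bayesian training on the same corpus. There are arbitrarily large widths $w_1<\dots<w_L$ and a threshold $V_0$ with the following property. For every $n\ge V\ge V_0$ and $P\in\mathcal L$,

$$\Delta_n(A^{w_i},A'^{w_i})\le\varepsilon$$

for all but at most $\varepsilon L$ indices $i$.

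*Proof.* Let $\Gamma(q)=\min_\tau\mathrm{KL}(P\Vert P_\tau)$, over partitions with at most $q$ tail classes. It is non-increasing and lies in $[0,b]$.

Adapting the midpoint argument of [5], let $G_t$ be the language whose next-token laws are the normalised geometric means of those of $A_t$ and $A'_t$. Then

$$\mathrm{KL}(P\Vert G_t)=\frac{\mathrm{KL}(P\Vert A_t)+\mathrm{KL}(P\Vert A'_t)}2+\sum_{j<k}\mathbb E_{u_j}\log\mathrm{BC}\big(A_t(\cdot\mid u_j),A'_t(\cdot\mid u_j)\big).\tag{10}$$

For a fixed width and $\delta>0$, we claim that some $q'$, independent of $V$, $P$ and the corpus, satisfies

$$\mathrm{KL}(P\Vert G_t)\ge\Gamma(q')-\delta.\tag{11}$$

By compactness, every network has density in $[1/K,K]$ relative to $\bar\omega^{\otimes k}$, with $K$ independent of $V$. For any $\beta>0$, rounding the embeddings to a fine finite net changes this density uniformly by at most $\beta$. The rounded network is a class language with a bounded number of classes.

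Each predictor is an average of networks. Sampling as in Step 3 of Lemma 2 puts it within $2\beta$ in $L^1$ of a class language with density in $[1/K,K]$. The number of classes is still bounded independently of $V$.

The log-density of $G_t$ is formed from the two densities by finitely many marginalisations and smooth operations on quantities bounded away from zero and infinity. This construction is Lipschitz in $L^1(\bar\omega^{\otimes k})$, and it sends two class languages to a class language on their common refinement. Since $P\le B(F+1)^k\bar\omega^{\otimes k}$, taking $\beta$ small proves (11).

Now put $\delta=\varepsilon/32$ and $q_1=2$. Given $q_i$, let $c_i=\max\{1,(\log q_i)/\delta\}$. Choose $w_i$ larger than its predecessors and so large that both architectures satisfy Theorem 6 with $(c_i,\delta)$ and Lemma 5 with $(q_i,\delta)$. Then choose $q_{i+1}\ge q_i$ to satisfy (11) at width $w_i$. Stop at $L\ge b/(\delta\varepsilon)$, and let $V_0$ exceed the finitely many thresholds.

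If $n\le c_iV$, Theorem 6 gives $\Delta_n\le16\delta$ at width $w_i$.

Suppose instead that $n>c_iV$. A $q_i$-class language $\eta$ has at most $q_i^V$ distinct relabellings, so $\overline\eta_n\ge q_i^{-V}\eta^{\otimes n}$. Lemma 5 and (6) then give $R_n\le\Gamma(q_i)+2\delta$ for both learners. Combining (5), (10) and (11),

$$\Delta_n\le8\{\Gamma(q_i)-\Gamma(q_{i+1})+3\delta\}.$$

The differences $\Gamma(q_i)-\Gamma(q_{i+1})$ sum to at most $b$, so at most $b/\delta\le\varepsilon L$ of them exceed $\delta$. At every other index, $\Delta_n\le32\delta=\varepsilon$. ∎
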